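# The smallest false-selection probability of a minimax joint selector in a multi-response multilevel model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multilevel studies, such as surveys of nurses within hospital units, often record several responses, and a predictor is kept or removed for all of them jointly. We ask how reliably an irrelevant effect can be removed by a procedure that remains minimax. The model is Gaussian and balanced, with $S$ independent responses that have their own unknown variance components. The risk for one effect is its standardized squared error summed over the responses.

For a fixed effect with $b$ between-unit degrees of freedom, we find the optimal exponent of the false-selection probability as $b,S\to\infty$ at any relative rate. The smallest probability is $(2/e)^{S/2+o(S)}$ while $b/S$ exceeds a critical value near $0.163$. Below that value, the least favorable signal abruptly concentrates on one response. For fixed $b\ge3$, the smallest probability is asymptotic to an explicit constant times $S^{1-b/2}$, and for $b\le2$ it does not vanish. When $b/S\to\infty$, a second-order term shows that the largest minimax James–Stein threshold is not optimal. For a random effect, we find the optimal exponent as the number of units grows, with $S$ and the unit size fixed.

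## 1. Introduction

Care coordination is measured on several scales, and the nurses who report it are nested within a modest number of hospital units. For such data, Si *et al.* (2017) introduced a multi-response multilevel model that selects each fixed or random effect jointly across the responses. They proved an oracle property. Their simulations suggested that extra responses can offset a small sample, that performance depends mainly on the total sample size, and that BIC selects better than AIC.

An oracle property is a pointwise statement. With a fixed number of coefficients, consistent selection forces the scaled worst-case risk to diverge (Yang, 2005; Leeb and Pötscher, 2008). Joint selection, however, acts on a whole vector of coefficients, and shrinking a vector can reduce risk. This raises the question studied here: *if joint selection may never have larger risk than making no selection, how small can its false-selection probability be?*

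We make two contributions for the balanced Gaussian model with independent responses. On the theoretical side, we answer the question asymptotically, with lower bounds valid for all procedures and constructions that attain them. On the practical side, the answer separates the roles of units, nurses, and responses. It also shows that, in the idealized forms of Section 6.3, entrywise adaptive weights and likelihood-based criteria are suboptimal.

Section 2 reviews related work. Sections 3 and 4 give the formulation and a basic estimator, and Section 5 states the main results. Section 6 studies their consequences, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2. Literature review

Bondell *et al.* (2010) selected fixed and random effects simultaneously for one response. Si *et al.* (2017) extended this approach through adaptive $l_{21}$-penalties, and Chen *et al.* (2026) developed a moment-based multi-response method. In multivariate regression, Yanagihara *et al.* (2015) showed that AIC can be consistent when the number of responses diverges. Imori (2023) established the efficiency of $C_p$-type criteria, and Mori and Suzuki (2018) built consistent criteria from estimators that dominate maximum likelihood. Consistency and good risk are therefore known to be compatible in high dimensions.

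Minimax estimators that can equal zero include the positive-part version of the estimator of James and Stein (1961), the pretest estimators of Sclove *et al.* (1972), and the thresholding estimators of Zhou and Hwang (2005) and Maruyama (2014). Berger and Bock (1976) treated unknown unequal variances. The closest optimization problem is that of Bickel (1983), who minimized the maximum risk subject to doing well at a point; see also Brown and Low (1996). To our knowledge, the smallest false-selection probability of a minimax procedure has not been determined.

Our analysis also draws on a familiar theme in large deviations, the competition between many small summands and one large summand (Nagaev, 1979; Brosset *et al.*, 2022).

## 3. A multi-response multilevel model with a risk budget for joint selection

For unit $i=1,\dots,N$ and response $s=1,\dots,S$, let

$$y_{is}=Z_i(B_sx_i+e_{is})+\varepsilon_{is},\qquad e_{is}\sim N(0,\Sigma_s),\quad \varepsilon_{is}\sim N(0,\sigma_s^2I),$$

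with all random terms independent. The parameters $B_s$, $\Sigma_s\succeq0$, and $\sigma_s^2>0$ are unknown. The $N\times d$ matrix $A$ with rows $x_i^T$ has rank $d<N$. The design is *balanced*: each $Z_i$ is $n\times Q$ with $n>Q$, and $Z_i^TZ_i=G$ is nonsingular. Let $\hat\beta_{is}=G^{-1}Z_i^Ty_{is}$. We consider one effect at a time and leave all other parameters unrestricted.

* **Fixed effect.** Let $\theta_s=(B_s)_{qj}$. Regressing $\hat\beta_{isq}$ on $x_i$ gives its maximum likelihood estimate $\tilde\theta_s$, with variance $v_s=(\Sigma_s+\sigma_s^2G^{-1})_{qq}[(A^TA)^{-1}]_{jj}$. The residuals give an unbiased estimate $\hat v_s$. Put $a=1$ and $b=N-d$.
* **Random effect.** Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the column space of $A$. Let $\theta_s=U^T(e_{isq})_i$, $\tilde\theta_s=U^T(\hat\beta_{isq})_i$, and $v_s=\sigma_s^2(G^{-1})_{qq}$. The within-unit residuals give $\hat v_s$. Put $a=N-d$ and $b=N(n-Q)$.

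In both cases, given $\theta$, we have the independent statistics

$$\tilde\theta_s\sim N_a(\theta_s,v_sI),\qquad \hat v_s\sim v_s\chi^2_b/b .$$

A procedure $\delta$ is any estimator of $\theta$ based on all the data. It *selects* the effect when $\delta\ne0$, and its risk is

$$R(\delta)=E\sum_s\|\delta_s-\theta_s\|^2/v_s .$$

The estimator $\tilde\theta$ has constant risk $p=aS$, which is the minimax value by the usual diffuse-prior argument. For a fixed $K\ge1$, we say that $\delta$ has *budget $K$* if $R(\delta)\le Kp$ at every parameter value. Budget 1 thus means exact minimaxity. Our object of study is

$$\alpha_K=\inf_{\delta\text{ with budget }K}\ \sup_{\text{null}}P(\delta\neq0).$$

The supremum is over all parameters for which $\theta=0$. For a random effect, this means $(\Sigma_s)_{qq}=0$ for all $s$.

The budget also controls missed effects: a fixed effect is missed with probability at most $KS/\sum_s(\theta_s^2/v_s)$.

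## 4. Model estimation by a studentized group penalty

Define $F_s=\|\tilde\theta_s\|^2/(a\hat v_s)$, $T=\sum_sF_s$, and $\|\theta\|_{\hat v}^2=\sum_s\|\theta_s\|^2/\hat v_s$. Following Wang and Leng (2008), we use one adaptive weight for the whole group. The minimizer of $\frac12\|\tilde\theta-\theta\|_{\hat v}^2+ac\|\theta\|_{\hat v}/\|\tilde\theta\|_{\hat v}$ is

$$\delta^c=(1-c/T)_+\tilde\theta .$$

The following bound is the classical James–Stein calculation, carried out with response-specific variances.

**Proposition 1.** *For $p\ge3$ and $c>0$,*

$$R(\delta^c)\le p+\{(1+2/b)ac-2(p-2)\}\,E\min(1,c/T).\tag{1}$$

*In particular, $\delta^{c_K}$ has budget $K$ for $c_K=\frac{b}{b+2}\{(K+1)S-4/a\}$.*

## 5. Asymptotic properties

Theorems 1–3 concern a fixed effect. Define $f(t)=t-\log(1+t)$ and

$$I_K(\gamma)=\min_{0\le t\le K}\Big\{f(t)+\gamma\log\Big(1+\frac{K-t}{\gamma}\Big)\Big\}.\tag{2}$$

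Here $t$ describes a signal of total squared standardized size $KS$. An amount $tS$ is spread over all responses, and the rest is placed on one response.

**Theorem 1.** *If $b,S\to\infty$ at any relative rate, then*

$$-\log\alpha_K\sim\tfrac12\,S\,I_K(b/S).$$

*The procedure $\delta^{c_K}$ attains this exponent.*

**Corollary 1.** *There is a critical value $\gamma_K\in(0,K^2/4)$ such that $I_K(\gamma)=f(K)$ for $\gamma\ge\gamma_K$. For $\gamma<\gamma_K$, the function $I_K$ is strictly increasing, and the minimizer in (2) is $(K-\sqrt{K^2-4\gamma})/2<K/2$. As $\gamma\to0$, $I_K(\gamma)\sim\gamma\log(1/\gamma)$.*

When the number of units is fixed, we obtain the probability itself, including its constant.

**Theorem 2.** *Fix $b$ and let $S\to\infty$. If $b\le2$, then $\liminf\alpha_K>0$. If $b\ge3$, then with $\omega=\max_{x>0}xP(\chi_b^2>bx)$,*

$$\alpha_K\sim S\,P(F_{1,b}>KS/\omega)\sim\frac{2\,(b\omega/K)^{b/2}}{b\,\mathrm{Beta}(1/2,b/2)}\,S^{1-b/2}.$$

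When units are plentiful, the threshold can be raised beyond $c_K$ without exceeding the budget.

**Theorem 3.** *If $S\to\infty$ and $b/S\to\infty$, then*

$$-\log\alpha_K=\frac{Sf(K)}2+\Big(\frac{K}{2(K+1)}+o(1)\Big)\sqrt{(2+4K)S\log S}.$$

*For $\delta^{c_K}$, the second term is only $o(\sqrt{S\log S})$.*

**Theorem 4.** *For a random effect, fix $S,n,Q,d$ and let $N\to\infty$. Put $m=n-Q$ and*

$$h(\rho)=(m+1)\log\{1+\rho/(m+1)\}-\log(1+\rho).$$

*Then $-\log\alpha_K\sim NJ/2$, where*

$$J=\min_{0\le t\le K}\{(S-1)h(t)+h(KS-(S-1)t)\}>0.$$

*The procedure $\delta^{c_K}$ attains this exponent. As a function of $S$, $J=m\log S+O(1)$.*

## 6. Analytical studies

### 6.1. Impact of the number of responses

For $K=1$, numerical evaluation of (2) gives $\gamma_1\approx0.1626$ and the following values.

| $b/S$ | 0.01 | 0.05 | 0.10 | 0.15 | $>\gamma_1$ |
|---|---|---|---|---|---|
| $I_1$ | 0.046 | 0.151 | 0.235 | 0.294 | 0.307 |
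| Share of signal on one response | 99% | 95% | 89% | 82% | 0 |

The exponent grows linearly in $S$ until there are about six responses per between-unit degree of freedom. Eventually it grows only like $(b/2)\log(S/b)$. The reason is that one badly underestimated variance can imitate a large effect, which a minimax procedure cannot afford to ignore.

### 6.2. Impact of the sample distribution

For a fixed effect, the limits above depend on $N$ but not on $n$. For a random effect, they depend on both, and not only through $Nn$.

Take $S=3$ and $Q=4$, as in the simulations of Si *et al.* (2017), and $K=1$. The designs $(N,n)=(30,5)$, $(25,6)$, $(15,10)$, and $(5,30)$ all have 150 nurses. They give $NJ/2=5.3$, $6.4$, $5.4$, and $2.2$, respectively. The two designs compared in that study, the first and third, happen to be nearly tied. These values are leading asymptotic terms, not finite-sample error rates.

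### 6.3. Entrywise weights, AIC, and BIC

The penalty of Si *et al.* (2017) has the form $\lambda(\sum_s\theta_s^2/\tilde\theta_s^2)^{1/2}$. When it is added to $\frac12\|\tilde\theta-\theta\|_{\hat v}^2$, the subgradient condition removes a fixed effect exactly when

$$\sum_sF_s^2\le\lambda^2.\tag{3}$$

Next, consider a likelihood criterion that charges $1+\tau$ per coefficient. If the covariance of $\hat\beta_{is}$ is fitted without restriction, it removes the effect exactly when

$$N\sum_s\log(1+F_s/b)\le(1+\tau)S.\tag{4}$$

**Proposition 2.** *(i) Let $b\ge5$ and let $\lambda$ be nonrandom. A procedure with budget $K$ that vanishes exactly on (3) has false-selection probability at least $\exp(-C_K\sqrt S)$.*

*(ii) Fix $d$ and $\tau\ge1$, and let $S\to\infty$ with $b/S\to\gamma\in(0,\infty)$. A procedure that vanishes exactly on (4) has false-selection probability $\exp\{-Sf(\tau)/2+o(S)\}$. It satisfies*

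$$\liminf\,\sup R/S\ge K':=\gamma(e^{\tau/\gamma}-1),$$

*and $I_{K'}(\gamma)>f(\tau)$.*

At $\gamma=1/5$, for example, AIC ($\tau=1$) inflates the worst-case risk by a factor above 29. The procedure $\delta^{c_1}$ has the same false-selection exponent with no inflation. BIC eventually charges more than any fixed $1+\tau$, so its inflation is unbounded.

## 7. Conclusions

We determined, asymptotically, how reliably one effect can be removed across many responses under a worst-case risk budget. The main obstacle is that each response has its own variance, which must be estimated from limited data.

Three limitations remain. First, we assumed a balanced Gaussian model with independent responses. Second, the budget protects the total risk over responses, not the risk of each response. Third, the optimality results are asymptotic, and those for fixed effects require many responses. The risk guarantee in Proposition 1 holds in finite samples.

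## Supplementary Material

Write $\mu_s=\theta_s/\sqrt{v_s}$, $X_s=\tilde\theta_s/\sqrt{v_s}=\mu_s+\xi_s$, and $V_s=\hat v_s/v_s$. Then $\xi$ is standard normal, and the $V_s$ are independent copies of $V\sim\chi^2_b/b$. For a fixed effect, put $w=\|\mu\|^2/S$.

We use the following standard tail estimates (see Dembo and Zeitouni, 1998).

* $P(V<1-\epsilon)\le e^{-b\epsilon^2/4}$.
* $\log P\{\chi_S^2\ge(1+t)S\}\le-Sf(t)/2$ for $t\ge0$, with equality up to $O(\log S)$ on compact subsets of $(0,\infty)$.
* For noncentrality $y=O(S)$ and $z_S\to z>0$,

$$P\{\chi^2_S(y)>S+y+z_S\sqrt{(2S+4y)\log S}\}=S^{-z^2/2+o(1)}.\tag{5}$$

### S.1. Proof of Proposition 1

Condition on $\theta$ and let $\psi(T)=\min(1,c/T)$. Stein's identity gives

$$R-p=E\{\psi^2\|X\|^2-2p\psi-4T\psi'\}.$$

We have $\|X\|^2=a\sum_sV_sF_s$. Apply the identity $E\,Vg(V)=E\{g(V)+2Vg'(V)/b\}$ (Efron and Morris, 1976) to each bounded function $F_s\psi^2$. Since $\psi'\le0$ and $\sum F_s^2\le T^2$,

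$$E\,\psi^2\|X\|^2\le aE\{(1-2/b)T\psi^2-(4/b)T^2\psi\psi'\}.$$

On $\{T>c\}$, the resulting integrand for $R-p$ equals $\{(1+2/b)ac-2(p-2)\}\psi$. On $\{T<c\}$, it equals $a(1-2/b)T-2p$, which is smaller than that expression. This proves (1). At $c=c_K$, the term in braces equals $(K-1)p$. ∎

### S.2. Two lemmas

The first lemma combines the Neyman–Pearson inequality with a Hunt–Stein averaging argument.

**Lemma 1.** *Let $\pi$ be a law for $\mu$: arbitrary for a fixed effect, and a product of $N(0,\rho_sI)$ laws for a random effect. Let $P$ be the law of $(\tilde\theta,\hat v)$ when $\mu\sim\pi$ and all $v_s=1$. Let $P_0$ be its law when $\mu=0$, with any chosen variances. Let $\ell$ be the likelihood ratio of $P$ to $P_0$, either for $(\tilde\theta,\hat v)$ or for $\zeta=(\tilde\theta_s/\sqrt{\hat v_s})_s$. Then, for all $y,M>0$,*

$$1-Kp/y-\pi(\|\mu\|^2<y)\le M\{\alpha_K-P_0(\ell>M)\}+P(\ell>M).\tag{6}$$

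*Proof.* Let $\delta$ have budget $K$ and maximal false-selection probability $\alpha$. Its loss on $\{\delta=0\}$ is $\|\mu\|^2$. By Markov's inequality, it selects with probability at least the left side of (6), under any prior on the nuisance parameters.

Set all rows of $B_s$ except row $q$ to zero, and draw the $\log\lambda_s$ independently and uniformly from $[0,L]$.

For a fixed effect, let $\Sigma_s$ be the identity with its $q$th diagonal entry replaced by $\lambda_s$, and let $\sigma_s\to0$. Up to vanishing total variation, the data consist of $\hat\beta_{isq}\sim N((B_sx_i)_q,\lambda_s)$ and an independent part free of $(B_s,\lambda_s)$. A sufficient statistic is $(\tilde\theta,\hat v,\tilde\eta)$, where $\tilde\eta$ holds the other least squares coefficients of row $q$. Give the corresponding true coefficients a $N(0,L'I)$ prior.

For a random effect, let $\sigma_s^2=\lambda_s$. Let $\Sigma_s$ be diagonal, with $q$th entry $\rho_sv_s$ (zero under the null) and other entries $L'$. Give row $q$ of $B_s$ a $N(0,L'I)$ prior. Now $(\tilde\theta,\hat v,\tilde\eta)$ is sufficient, where $\tilde\eta$ holds the least squares coefficients of row $q$ and the other coordinates of the $\hat\beta_{is}$.

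In both cases, $\tilde\eta$ is an independent $N(0,L'I)$ vector plus an error whose joint law with $(\tilde\theta,\hat v)$ is free of $L'$. As $L'\to\infty$, we may replace $\tilde\eta$ by that independent vector at vanishing cost in total variation. Likewise, $\log\hat v_s=\log\lambda_s+\log V_s+\text{const}$ may be replaced, as $L\to\infty$, by a uniform variable independent of $\zeta$.

These replacements are the same under the null and under $\pi$. Integrating them out gives a test $\varphi(\zeta)\in[0,1]$ whose two rejection probabilities are arbitrarily close to the corresponding selection probabilities. The law of $\zeta$ depends only on that of $\mu$, and

$$E\varphi\le ME_0\varphi+E_0(\ell-M)_+ .$$

This gives (6) with $\alpha$ in place of $\alpha_K$. Take the infimum over $\delta$. ∎

For a fixed effect, let $\delta^\circ=\delta^c$ with $c=b(S-2)/(b+2)$. The second lemma shows that its risk saving pays for certain modifications.

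**Lemma 2.** *Let $b\ge3$ and $S\ge10$. Suppose that $\delta=\delta^\circ$ outside an event $H\subset\{T\le C'S\}$, and that each $\delta_s$ lies in $\{0,\tilde\theta_s\}$ on $H$. Then*

$$R(\delta)\le S-\frac{S}{10(1+w)}+E[\mathrm{loss}(\delta);H].\tag{7}$$

*For $\delta$ or $\delta^\circ$, and any event $H'$,*

$$E[\mathrm{loss};H']\le(w+2)S\,P(H')^{1/2}.\tag{8}$$

*Moreover, $R(\delta)\le S$ whenever $w\ge w_0$, where $w_0$ depends only on $C'$.*

*Proof.* We have $ET=(1+w)Sb/(b-2)$. By (1) and Jensen's inequality,

$$S-R(\delta^\circ)\ge\frac{(S-2)c}{c+ET}\ge\frac{S}{10(1+w)},$$

which gives (7). Each coordinate of either estimator lies between $0$ and $\tilde\theta_s$. The loss is therefore at most $\|\mu\|^2+\|\xi\|^2$, and Cauchy–Schwarz gives (8).

Finally, $T\ge\|X\|^2/\bar V$, where $\bar V=\sum X_s^2V_s/\|X\|^2$. Jensen's inequality gives $Ee^{\bar V/4}\le Ee^{V/4}\le2$. Splitting on whether $\|X\|\le\|\mu\|/2$, we obtain

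$$P(H)\le e^{-wS/8}+2e^{-w/(16C')}.$$

Insert this bound into (8) and (7). ∎

### S.3. Proofs of Corollary 1 and Theorem 1

*Corollary 1.* The derivative of the objective in (2) has the sign of $t(K-t)-\gamma$. For $\gamma\ge K^2/4$, the objective is strictly decreasing. Otherwise its local minima are $K$ and $t_-=(K-\sqrt{K^2-4\gamma})/2$.

The value at $t_-$ is the minimum over $[0,K/2]$. It increases continuously and strictly in $\gamma$, from $0$ to a value above $f(K)$ at $\gamma=K^2/4$. This defines $\gamma_K$. As $\gamma\to0$, we have $t_-=O(\gamma)$, which gives the last claim. ∎

For Theorem 1, we pass to a subsequence and assume $b/S\to\gamma\in[0,\infty]$.

*Lower bound on $\alpha_K$.* Fix $t,u\ge0$ with $t+u>K$. Let $\mu_1=\sqrt{uS}$, and let $\mu_2,\dots,\mu_S$ be independent $N(0,t)$. Under $P_0$, take $v_1=v:=1+uS/(b+1)$ and all other variances equal to one.

Under $P$, the first response contributes

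$$\frac{b+1}2\log v-\frac{\xi_1^2+bV_1}2+\frac{(\mu_1+\xi_1)^2+bV_1}{2v}$$

to the log-likelihood ratio of $(\tilde\theta,\hat v)$. The last two terms together have mean zero and variance at most $\min(b+1,uS)$. Each other response contributes an independent copy of $\{t\chi_1^2-\log(1+t)\}/2$. Hence

$$\log\ell=\frac{Sf(t)}2+\frac{b+1}2\log\Big(1+\frac{uS}{b+1}\Big)+O_P\big(t\sqrt S+\sqrt{\min(b,S)}\big).$$

Take $t=0$ if $\gamma=0$, and $u=0$ if $\gamma=\infty$. The remainder is then negligible in every case.

In (6), take $y=S(K+t+u)/2$, and let $\log M$ be $1+\epsilon$ times the leading terms. The left side has a positive limit and $P(\ell>M)\to0$, so $M\alpha_K$ is bounded away from zero. Let $\epsilon\downarrow0$ and $t+u\downarrow K$, and optimize over $t$.

*Upper bound.* We bound $P(T>c_K)$ under the null, where $c_K\sim(K+1)S$. The variable $(1+F_s/b)^{-1}$ has a beta law with parameters $(b/2,1/2)$, so $E(1+F_s/b)^{(b-1)/2}\le C\sqrt b$. Since $\prod(1+F_s/b)\ge1+\sum F_s/b$,

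$$P(F_1+\dots+F_k\ge x)\le(C\sqrt b)^k(1+x/b)^{-(b-1)/2}.\tag{9}$$

Suppose first that $\gamma>0$. Call $s$ *bad* if $V_s<1-\epsilon$. More than $k$ responses are bad with probability at most $(Se^{-b\epsilon^2/4})^{k+1}$. This is eventually below $e^{-Sf(K)}$ for a suitable fixed $k$, and $k=0$ suffices if $\gamma=\infty$.

Otherwise, the bad responses lie in one of at most $S^k$ sets $\mathcal B$ of size $k$. For large $S$, the event $T>c_K$ then forces

$$T_1+T_2>(1-\epsilon)^2(K+1)S,\qquad T_1=\sum_{s\notin\mathcal B}\xi_s^2,\quad T_2=\sum_{s\in\mathcal B}F_s .$$

The two sums are independent, and $P\{T_1\ge(1+t)S\}\le e^{-Sf(t)/2}$. For finite $\gamma$, (9) gives

$$P(T_2\ge uS)\le\exp\{-\tfrac12S\gamma\log(1+u/\gamma)+o(S)\}.$$

Partition the range of $T_2/S$ into $[K,\infty)$ and finitely many intervals of length at most $\epsilon$. Multiply the two bounds on each part and sum. Letting $\epsilon\downarrow0$ gives the exponent in (2).

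Suppose next that $\gamma=0$. Put $x=KS/4$ and $\lambda=b\log(1+x/b)/(4x)$, so that $\lambda\to0$. By concavity, $e^{\lambda F}\le(1+F/b)^{b/4}$ for $F\le x$. The Student density shows that $E\,F_1^2(1+F_1/b)^{b/4}$ is bounded over $b\ge12$. A Taylor expansion therefore gives $E[e^{\lambda F_1};F_1\le x]\le1+\lambda+o(\lambda)$, and

$$P(T>c_K)\le S\,P(F_1>x)+\exp\{-(K-o(1))\lambda S\}.$$

The second term is $\exp\{-(1+o(1))b\log(S/b)\}$. Since $\log S=o(b\log(S/b))$, (9) bounds the first by $\exp\{-(\frac12+o(1))b\log(S/b)\}$. By Corollary 1, this is the required exponent. ∎

### S.4. Proof of Theorem 2

The second equivalence is the tail formula for Student's law.

*Lower bound.* Let $\pi$ place $\pm\sqrt{wS}$ on one response, with position and sign uniform. The likelihood ratio for $\zeta$ is $\ell=S^{-1}\sum_s\Lambda(F_s)$. Integrating out the radius in $\mathbb R^{b+1}$ gives

$$\Lambda(F)=e^{-wS/2}\,E\cosh\Big(\chi_{b+1}\sqrt{wSF/(b+F)}\Big).$$

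This function is strictly increasing. Since $Ee^{z\chi_{b+1}}\sim Cz^be^{z^2/2}$ as $z\to\infty$,

$$S^{-b/2}\Lambda(xS)\to C_{w,b}\,e^{-bw/(2x)},\qquad 0<x\le\infty.\tag{10}$$

Under $P$, the active response has $F_s/S\to w/V$ in law. The other terms $\Lambda(F_s)$ have mean one, so they sum to $O_P(S)$.

If $b\le2$, it follows that $\ell=O_P(1)$. Then (6), with $w=2K$, $y=wS$, and a large constant $M$, gives $\liminf\alpha_K>0$.

If $b\ge3$, fix $\kappa>K/\omega$ and let $x_*$ attain $\omega$. Take $w=\kappa x_*$, $y=wS$, and $M=\Lambda(\kappa S)/S$. Because $S=o(S^{b/2})$, (10) gives

$$P(\ell>M)\to P(V<x_*)=1-\kappa\omega/w<1-K/w .$$

Thus (6) eventually forces

$$\alpha_K\ge P_0(\ell>M)\ge P_0(\max_sF_s>\kappa S)\sim S\,P(F_{1,b}>\kappa S).$$

Let $\kappa\downarrow K/\omega$.

*Construction.* Let $b\ge3$ and fix $0<\kappa<K/\omega$. Choose constants in the following order:

1. $u_0$ such that $uP(V\ge u/\kappa)<1/\{10(1+u)\}$ for all $u>u_0$;
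2. $C>\kappa$ such that $\kappa\omega+(u_0+2)P(V<u_0/C)^{1/2}<K$;
3. $w_0$ from Lemma 2 with $C'=C+4$;
4. $\epsilon\in(0,1)$ such that $2\sqrt{w_0\epsilon}<1/\{10(1+w_0)\}$.

Let $\hat s$ maximize $F_s$, and put $T'=T-F_{\hat s}$ and $\bar F=b/(b-2)$. For large $S$, define the nested events

$$D=\{T'\le(\bar F+1/\log S)S,\ F_{\hat s}\le\kappa S\}\subset H=\{T'\le(\bar F+\epsilon)S,\ F_{\hat s}\le CS\}.$$

On $D$, set $\delta=0$. On $H\setminus D$, keep $\tilde\theta_{\hat s}$ and set the other coordinates to zero. Outside $H$, use $\delta^\circ$.

*False selection.* Under the null, two of the $F_s$ exceed $S^{0.9}$ with probability $O(S^{2-0.9b})=o(S^{1-b/2})$. Otherwise, $T'\le\sum_s\min(F_s,S^{0.9})$. By Bernstein's inequality, this sum exceeds $(\bar F+1/\log S)S$ with probability at most $\exp(-c'S^{0.1}/\log^2S)$. Hence

$$P(D^c)\le(1+o(1))S\,P(F_{1,b}>\kappa S).$$

*Risk.* By Lemma 2 and compactness, it suffices to show $\limsup R/S<K$ along sequences with $w\le w_0$. We may assume that $|\mu_1|$ is largest, $\mu_1^2/S\to u$, and $\sum_{s\ge2}\mu_s^2/S\to t$.

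The variables $1/V_s$ and $\xi_s^2/V_s$ are integrable, so their maxima are $o_P(S)$. Also, $\sum\mu_s^2/V_s=O_P(S)$. The conditional variance of $\sum\xi_s\mu_s/V_s$, given the $V_s$, is therefore $o_P(S^2)$. Expanding the squares gives

$$T=\bar FS+\sum_s\mu_s^2/V_s+o_P(S),\qquad\max_s|F_s-\mu_s^2/V_s|=o_P(S).\tag{11}$$

Let $\Delta=\sum_{s\ne\hat s}\mu_s^2\le w_0S$. For any $\nu>0$, (11) shows that on $H$,

$$\Delta\le\nu\epsilon S+o_P(S)+\sum_s\mu_s^2\,1\{V_s>\nu\}.$$

The last sum has mean at most $w_0S/\nu$. Optimizing over $\nu$ gives $E[\Delta;H]\le(2\sqrt{w_0\epsilon}+o(1))S$. The same argument gives $E[\Delta;D]=o(S)$. On $H\setminus D$, the loss is $\Delta+\xi_{\hat s}^2$, and $E\xi_{\hat s}^2=O(\log S)$.

If $t>0$, then $\Delta\ge(t+o(1))S$, so $P(D)\to0$. Inequality (7) and choice 4 give $\limsup R/S<1$.

If $t=0$, then (11) gives $F_{\hat s}/S=u/V_1+o_P(1)$, $T'=\bar FS+o_P(S)$, and $\Delta=o_P(S)$. Consequently, $P(H^c)\to P(V<u/C)$ and

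$$R/S\le uP(V\ge u/\kappa)+E[\mathrm{loss}(\delta^\circ);H^c]/S+o(1).$$

For $u>u_0$, use the bound on $R(\delta^\circ)$ in Lemma 2 and choice 1. For $u\le u_0$, the first term is at most $\kappa\omega$; use (8) and choice 2. In both cases, $\limsup R/S<K$.

Thus $\delta$ has budget $K$ for all large $S$. Let $\kappa\uparrow K/\omega$. ∎

### S.5. Proof of Theorem 3

Put $r=(K+1)S+z\sqrt{(2+4K)S\log S}$. Taylor's formula gives

$$\frac S2f(r/S-1)=\frac{Sf(K)}2+\frac{zK}{2(K+1)}\sqrt{(2+4K)S\log S}+O(\log S).\tag{12}$$

*Lower bound.* Let $z>1$, and let $\pi$ be uniform on the sphere $\|\mu\|^2=y=KS+\sqrt S$. With unit null variances, the likelihood ratio of $(\tilde\theta,\hat v)$ is strictly increasing in $\|X\|$. Choose $M$ so that $\{\ell>M\}=\{\|X\|^2>r\}$.

The left side of (6) is of order $S^{-1/2}$, whereas $P(\ell>M)=o(S^{-1/2})$ by (5). Hence $\alpha_K\ge P(\chi^2_S>r)$ eventually. Use (12) and let $z\downarrow1$.

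*Upper bound.* Let $0<z<1$ and $\delta=\delta^\circ1\{T>r\}$, an estimator of the form studied by Sclove *et al.* (1972). By Lemma 2, we need only check the budget along sequences where $w$ has a finite limit.

The quantities $|\|\xi\|^2/S-1|$, $|\xi^T\mu|/S$, and $\max|V_s-1|$ are all at most $S^{-1/4}$, outside an event whose probability decays faster than any power of $S$. When these bounds hold, $\mathrm{loss}(\delta^\circ)/S=w/(1+w)+o(1)$ uniformly. With (8), this gives

$$R(\delta)=\|\mu\|^2-S\Big\{\frac{w^2}{1+w}+o(1)\Big\}P(T>r)+o(1).\tag{13}$$

The event $\max V_s\le1+4\sqrt{(\log S)/b}$ has probability tending to one and is independent of $X$. Since $b/S\to\infty$,

$$P(T>r)\ge(1-o(1))\,P\{\|X\|^2>r+o(\sqrt{S\log S})\}.\tag{14}$$

There are three cases.

* If $\|\mu\|^2\le KS-1$, then (13) gives $R\le KS$ eventually.
* If $\|\mu\|^2\ge KS+\sqrt S\log S$, then $P(T>r)\to1$, so $R/S=w/(1+w)+o(1)<1$.
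* Between these values, (5), (14), and monotonicity in the noncentrality give $P(T>r)\ge S^{-z^2/2-o(1)}$. The subtracted term in (13) then exceeds $2\sqrt S\log S$ eventually.

Thus $\delta$ has budget $K$ for large $S$.

Under the null, put $\lambda=(1-S/r)/2$ and fix $v_0\in(K/(K+1),1)$. A Taylor expansion about $V=1$ gives

$$E[e^{\lambda F_1};V_1\ge v_0]=E[(1-2\lambda/V)^{-1/2};V\ge v_0]=(1-2\lambda)^{-1/2}\{1+O(1/b)\}.$$

The probability that $\min V_s<v_0$ is negligible, so Chernoff's bound yields

$$P(T>r)\le\exp\{-Sf(r/S-1)/2+o(1)\}.$$

Use (12) and let $z\uparrow1$. The claim about $\delta^{c_K}$ follows from this bound and (14), with $r$ replaced by $c_K=(K+1)S+O(1)$. ∎

### S.6. Proof of Theorem 4

Let $J^*=\min\{\sum_sh(\rho_s):\rho_s\ge0,\ \sum_s\rho_s=KS\}$. Let $h_N$ denote $h$ with $m$ replaced by $b/a$, which tends to $m$.

Under the null, Chernoff's bound for $\chi_a^2-(1+\rho)(a/b)\chi_b^2$ gives

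$$P(F_s\ge1+\rho)\le e^{-ah_N(\rho)/2}.$$

The event $T>c_K$ forces $\sum_s(F_s-1)_+\ge KS-o(1)$. Cap each $(F_s-1)_+$ at $KS$ and round it down to a finite grid. Independence and refinement of the grid give $P(T>c_K)\le e^{-NJ^*/2+o(N)}$.

Conversely, take any $\rho$ with $\sum\rho_s>KS$, and apply Lemma 1 with null variances $v_s=1+a\rho_s/(a+b)$. Under $P$, the log-likelihood ratio of $(\tilde\theta,\hat v)$ has mean $\frac a2\sum h_N(\rho_s)$ and variance $O(N)$. Also, $\|\mu\|^2/a\to\sum\rho_s$ in probability. With $y=a(KS+\sum\rho_s)/2$, the argument of Section S.3 gives $\alpha_K\ge e^{-NJ^*/2-o(N)}$.

It remains to evaluate $J^*$. We have $h'(0)=0$ and, for $\rho>0$,

$$h'(\rho)=\frac{m}{\rho+(m+1)/\rho+m+2}>0.$$

At a minimizer, all coordinates are therefore positive and share one value of $h'$. The function $h'$ is strictly increasing below $\sqrt{m+1}$ and strictly decreasing above it. At most one coordinate can lie in the strictly concave region, and all the others are equal. Hence $J^*=J$.

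Finally, $h(\rho)=m\log\rho+O(1)$ for large $\rho$. Taking $t=0$ gives $J\le h(KS)$. Splitting at $t=K/2$ gives $J\ge\min\{(S-1)h(K/2),h(KS/2)\}$. These bounds prove the last claim. ∎

### S.7. Proof of Proposition 2

(i) Take $\mu_s^2=2K$ for all $s$. Since $b\ge5$, we have $EF_s^2\le C$ for a constant depending only on $K$. If $\lambda^2>2CS$, then (3) has probability above $1/2$, and the risk exceeds $KS$. Hence $\lambda\le\sqrt{2CS}$. Under the null, the selection probability is at least

$$P(V_1\le1)P(\xi_1^2>\lambda)\ge e^{-C_K\sqrt S}.$$

(ii) Under the null, the beta law in Section S.3 shows that the moment generating function of $N\log(1+F_s/b)$ converges to that of $\chi_1^2$. The Gärtner–Ellis theorem gives the stated probability.

If $\mu_1^2=uS$ and all other effects vanish, the left side of (4) divided by $S$ tends in probability to $1+g(u)$, where $g(u)=\gamma\log(1+u/\gamma)$. For $u<K'$, this limit is below $1+\tau$. Thus $R\ge(u-o(1))S$.

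Finally, $g$ is 1-Lipschitz, $g(K')=\tau$, and $K'>\tau$. For $t<\tau$,

$$f(t)+g(K'-t)\ge f(t)+\tau-t>f(\tau).$$

For $\tau\le t\le K'$, the strict inequality $f(t)+g(K'-t)>f(\tau)$ is immediate. ∎

## References

Berger, J.O. and Bock, M.E. (1976) Combining independent normal mean estimation problems with unknown variances. *Annals of Statistics*, 4.

Bickel, P.J. (1983) Minimax estimation of the mean of a normal distribution subject to doing well at a point, in *Recent Advances in Statistics*, Academic Press.

Bondell, H.D., Krishna, A. and Ghosh, S.K. (2010) Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics*, 66.

Brosset, F., Klein, T., Lagnoux, A. and Petit, P. (2022) Large deviations at the transition for sums of Weibull-like random variables, in *Séminaire de Probabilités LI*, Springer.

Brown, L.D. and Low, M.G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24.

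Chen, Y., Wang, Y. and Yu, G. (2026) Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971.

Dembo, A. and Zeitouni, O. (1998) *Large Deviations Techniques and Applications*, second edition, Springer.

Efron, B. and Morris, C. (1976) Families of minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 4.

Imori, S. (2023) Asymptotic optimality of $C_p$-type criteria in high-dimensional multivariate linear regression models. *Statistica Sinica*, 33.

James, W. and Stein, C. (1961) Estimation with quadratic loss, in *Proceedings of the Fourth Berkeley Symposium*, Vol. 1.

Leeb, H. and Pötscher, B.M. (2008) Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142.

Maruyama, Y. (2014) $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

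Mori, Y. and Suzuki, T. (2018) Generalized ridge estimator and model selection criteria in multivariate linear regression. *Journal of Multivariate Analysis*, 165.

Nagaev, S.V. (1979) Large deviations of sums of independent random variables. *Annals of Probability*, 7.

Sclove, S.L., Morris, C. and Radhakrishnan, R. (1972) Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics*, 43.

Si, B., Lamb, G., Schmitt, M.H. and Li, J. (2017) A multi-response multilevel model with application in nurse care coordination. *IISE Transactions*, 49.

Wang, H. and Leng, C. (2008) A note on adaptive group lasso. *Computational Statistics & Data Analysis*, 52.

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015) A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electronic Journal of Statistics*, 9.

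Yang, Y. (2005) Can the strengths of AIC and BIC be shared? *Biometrika*, 92.

Zhou, H.H. and Hwang, J.T.G. (2005) Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics*, 33.
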